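# Six repetitions of the ZZ feature map give a provable quantum speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum support vector machines are commonly run with the ZZ feature map, which repeats one layer of Hadamard gates and Ising phases a few times. Provable speedups have so far required different, deep circuits. We show that a constant number of repetitions is enough. Under the decisional Diffie–Hellman (DDH) assumption, the kernel of the ZZ feature map with six repetitions cannot be estimated classically in polynomial time, even to additive error $1/3$. The layers are identical, the features lie in $[0,1]$, and the couplings are the usual products $x_ix_j$ on an explicit unweighted graph. We also construct classification problems that the resulting support vector machine solves with eight training points and $\mathcal O(1)$ circuit evaluations, while efficient classical learners have negligible advantage over guessing. Ten repetitions suffice for this under DDH alone. Six suffice if learning parity with noise over large fields is also hard.

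## 1 Introduction

A quantum support vector machine (QSVM) can offer a superpolynomial speedup only if its kernel is hard to estimate classically. Gentinetta, Thomsen, Sutter and Woerner [1] gave polynomial bounds on the number of circuit evaluations needed to train a QSVM under shot noise. Whether such training yields a speedup depends on the feature map, and here theory and practice have remained apart:

(i) Experiments commonly use the *ZZ feature map* of Havlíček et al. [2], with two repetitions in [2] and four in [1]. Its kernel was conjectured in [2] to be hard to estimate already for two repetitions. To our knowledge, hardness at inverse-polynomial error has not been shown for any constant number of repetitions.

(ii) Provable speedups use circuits designed for the purpose. The feature map of Liu, Arunachalam and Temme [3] calls Shor's algorithm. That of Jäger and Krems [4] encodes forrelation with polynomially many layers [5]. The reliance on deep circuits is pointed out in [1], and [3] closes by asking for feature maps that are both powerful and shallow.

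(iii) Several shallow cases are classically easy. One repetition can be simulated by sampling [2]. A constant number of repetitions on a graph of bounded degree is a constant-depth circuit, so its kernel can be estimated in polynomial time [6]. Further classical algorithms and surrogates for circuits of this type appear in [7–9]. Hardness results for related constant-round Ising circuits, such as [10], concern exponentially small errors, which a QSVM cannot resolve either.

We prove that the ZZ feature map itself gives a speedup with a constant number of repetitions. The circuit is that of [1, Figure 3], with only the coupling graph and the number of repetitions changed.

There are two obstacles. First, the map is rigid. Every repetition applies the same gates, and one number per qubit fixes all the angles. Second, a kernel is a single transition probability, with no post-processing. The quantum part of Shor's algorithm [11] can be parallelized [12–14], but these circuits hand their output to a polynomial-time classical computation.

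We overcome the first obstacle by showing that $2L$ repetitions can simulate $L$ freely chosen layers of many-body phases. We overcome the second with a three-layer circuit whose overlaps decide the Diffie–Hellman problem directly.

**Results:** Table 1 summarizes the findings. We do not settle the two-repetition conjecture of [2], nor the cases of three to five repetitions.

| repetitions | graph | statement | assumption | reference |
|---|---|---|---|---|
| $1$ | any | kernel is classically easy | none | [2] |
| constant | bounded degree | kernel is classically easy | none | [6] |
| $\ge 6$ | explicit | kernel is hard at error $1/3$ | DDH | Theorem 5 |
| $\ge 6$ | explicit | superpolynomial QSVM speedup | DDH and LPN | Theorem 6 |
| $\ge 10$ | explicit | superpolynomial QSVM speedup | DDH | Theorem 6 |

**Table 1: Complexity of the ZZ feature map.** LPN denotes learning parity with noise over a large field.

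The proofs use several known ideas. Repeated Hadamard and controlled-$Z$ layers were used for computation by Raussendorf [15], and the polynomials that describe them are familiar from cellular automata [16]. We use Kitaev's phase estimation [17] with multipliers in the style of [18]. Computing long products through discrete logarithms modulo small primes goes back to [19], and residue arithmetic is used within Shor's algorithm in [20]. Deriving hardness of learning from encryption follows [21, 22].

Section 2 introduces the models and assumptions. Section 3 states two circuit constructions and derives the hardness and learning results from them. The constructions are proved in Appendices A and B.

## 2 Quantum support vector machines

### 2.1 The ZZ feature map

Let $G$ be a simple graph on $N$ vertices with edge set $E$. For $\mathbf x\in[0,1]^N$ define

$$
D_G(\mathbf x)=\exp\Big(-\frac{i\pi}{2}\Big[\sum_j x_jZ_j+\sum_{\{j,k\}\in E}x_jx_kZ_jZ_k\Big]\Big).
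$$

This is the product of the gates $R_z(\pi x_j)$ and $ZZ(\pi x_jx_k)$. Throughout, $H$ denotes a Hadamard gate on every qubit. The feature map with $r$ repetitions and its kernel are

$$
|\psi(\mathbf x)\rangle=\big(D_G(\mathbf x)H\big)^r|0^N\rangle,\qquad k(\mathbf x,\mathbf x')=|\langle\psi(\mathbf x)|\psi(\mathbf x')\rangle|^2. \tag{1}
$$

In [1], $G$ is a path and $r=4$.

### 2.2 Training and prediction

One circuit evaluation returns a Bernoulli variable with mean $k(\mathbf x,\mathbf x')$. Given training data $(\mathbf x_i,y_i)_{i=1}^M$ with $y_i=\pm1$ and a constant $\lambda>0$, the QSVM solves the dual problem of [1],

$$
\max_{\boldsymbol\alpha\ge0}\ \sum_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_j\,k(\mathbf x_i,\mathbf x_j)-\frac\lambda2\sum_i\alpha_i^2 . \tag{2}
$$

It labels a new point $\mathbf x$ by the sign of $\sum_i\alpha_iy_i\,k(\mathbf x,\mathbf x_i)$. In both steps the kernel values are replaced by sample means, one for each unordered pair of points. The diagonal values are set to $1$.

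### 2.3 Sparse circuits

For $\sigma\in\mathbb F_2^\nu$ write $Z^\sigma=\prod_jZ_j^{\sigma_j}$, and define $X^\sigma$ likewise. Given a list $\mathcal S\subseteq\mathbb F_2^\nu$, a *sparse circuit with $L$ layers* prepares

$$
|\Phi_\theta\rangle=D_LH\cdots D_2HD_1H|0^\nu\rangle,\qquad D_j=\exp\Big(i\sum_{\sigma\in\mathcal S}\theta_{j,\sigma}Z^\sigma\Big). \tag{3}
$$

The angles are arbitrary and may differ between layers.

Write $\mathrm e(t)=\exp(2\pi it)$. A real function of $b$ bits is a linear combination of $2^b$ parities. Hence, with $|\mathcal S|=\mathrm{poly}(n)$, one layer can apply the phase $\mathrm e(\Psi)$ whenever $\Psi$ is a sum of $\mathrm{poly}(n)$ functions, each depending on $\mathcal O(\log n)$ bits in prescribed positions.

### 2.4 Hardness assumptions

For each security parameter $n$, fix a prime $p<2^n$, an odd prime $q$ dividing $p-1$, and an element $g\in\mathbb Z_p^*$ of order $q$. We take $q\to\infty$ as $n\to\infty$. All algorithms receive $(p,q,g)$. Two distributions are *indistinguishable* if every classical polynomial-time algorithm has negligible advantage in telling them apart.

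**Assumption 1** (DDH [23]). For uniform $a,b,c\in\mathbb Z_q$, the triples $(g^a,g^b,g^{ab})$ and $(g^a,g^b,g^c)$ are indistinguishable.

**Assumption 2** (LPN over $\mathbb Z_q$ [24]). Let $\mathbf s\in\mathbb Z_q^n$ be uniform. Polynomially many independent samples $(\mathbf v,\mathbf v\cdot\mathbf s+\delta)$ are indistinguishable from uniform ones. Here $\mathbf v\in\mathbb Z_q^n$ is uniform, and $\delta$ is uniform in $\mathbb Z_q$ with probability $10^{-4}$ and zero otherwise.

Assumption 2 is used only to lower the number of repetitions in Theorem 6 from ten to six.

## 3 Analytical complexity

### 3.1 Simulating sparse circuits

**Theorem 3.** *Let $r\ge4$, $L=\lfloor r/2\rfloor$, $\mathcal S\subseteq\mathbb F_2^\nu$ and $\varepsilon>0$. There are a graph $G$ and an isometry $\mathcal V$ such that, for every choice of angles $\theta$ in (3), some $\mathbf x\in[0,1]^N$ and some real $\gamma$ satisfy*

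$$
\big\||\psi(\mathbf x)\rangle-e^{i\gamma}\,\mathcal V|\Phi_\theta\rangle\big\|\le\varepsilon .
$$

*The graph and the map $\theta\mapsto\mathbf x$ are computable in time $\mathrm{poly}(r,\nu,|\mathcal S|,1/\varepsilon)$.*

Since $G$ and $\mathcal V$ do not depend on $\theta$, the kernel reproduces $|\langle\Phi_\theta|\Phi_{\theta'}\rangle|^2$ up to error $4\varepsilon$. Circuits with fewer than $L$ layers can be padded with identity layers, which does not change overlaps. We always take $\varepsilon=1/n$.

The proof is given in Appendix A. It starts from a point $\mathbf x^\circ\in\{\frac12,1\}^N$ at which (1) is a Clifford circuit. The graph contains many copies of small gadgets, called clocks, each with one qubit that has a definite $Z$ value only in selected repetitions. We change the features of these qubits slightly. In the selected repetitions the changes add up to a rotation by any desired angle. In the other repetitions they cancel like a sum of random signs.

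### 3.2 A Diffie–Hellman test with three layers

Let $g_1,\dots,g_d$ be powers of $g$, and let $\mathbf a\in\mathbb Z_q^d$ be the vector of their unknown logarithms. The next theorem compares the values of quadratic forms $Q(\mathbf a)=\sum_{i,j}Q_{ij}a_ia_j\bmod q$.

**Theorem 4.** *Let $d\le\mathrm{poly}(n)$. There is a list $\mathcal S$ of polynomial size, depending only on $n$ and $d$, with the following property. From $g_1,\dots,g_d$ and $Q$ one can compute in polynomial time layers $D_1,D_2,D_Q$ such that the states*

$$
|\Phi_Q\rangle=D_QHD_2HD_1H|0^\nu\rangle
$$

*satisfy*

$$
\langle\Phi_{Q'}|\Phi_Q\rangle=\mathbb 1\big[Q(\mathbf a)=Q'(\mathbf a)\big]+o(1), \tag{4}
$$

*uniformly in $\mathbf a,Q,Q'$. The layers $D_1,D_2$ do not depend on $Q$, and $D_Q$ is the identity for $Q=0$.*

The proof is given in Appendix B. The first two layers perform a modular exponentiation, which leaves the numbers $ua_i$ encoded in phases for a uniformly random $u\in\mathbb Z_q$. The third layer applies the phase $\mathrm e(u^2Q(\mathbf a)/q)$.

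There is no room to uncompute the work registers. The third layer instead subtracts their effect arithmetically, using a redundant binary expansion that needs no rounding.

### 3.3 Estimating the kernel

**Theorem 5.** *Fix $r\ge6$. There are graphs $G_n$, constructible in polynomial time, and a polynomial-time map from triples $(g^a,g^b,g^c)$ to pairs $\mathbf x,\mathbf x'\in[0,1]^N$ such that*

$$
k(\mathbf x,\mathbf x')=\mathbb 1[c=ab]+o(1).
$$

*Under Assumption 1, no classical polynomial-time algorithm estimates this kernel to additive error $1/3$ with probability $2/3$.*

*Proof.* Apply Theorem 4 to $(g_1,\dots,g_4)=(g,g^a,g^b,g^c)$ with $Q=a_1a_4-a_2a_3$ and $Q'=0$. Then $Q(\mathbf a)=c-ab$. Let $\mathbf x,\mathbf x'$ be the points that Theorem 3 assigns to the two circuits. This gives the stated kernel value. Comparing an estimate of it with $1/2$ distinguishes the two distributions in Assumption 1. ∎

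### 3.4 Learning

A hard kernel does not by itself make a learning problem hard. The next theorem compares the QSVM with all efficient classical learners, whether or not they use a kernel.

**Theorem 6.** *Fix $r\ge10$ and suppose Assumption 1, or fix $r\ge6$ and suppose Assumptions 1 and 2. There are graphs $G_n$, constructible in polynomial time, and classically samplable distributions of pairs $(\mathbf x,y)\in[0,1]^N\times\{\pm1\}$ with the following properties.*

*(a) For large $n$, the QSVM with kernel (1), eight training points and $\mathcal O(1)$ circuit evaluations in total labels a fresh point correctly with probability at least $0.99$.*

*(b) Every classical polynomial-time learner, given $G_n$ and polynomially many training points, labels a fresh point correctly with probability at most $\frac12+\mathrm{negl}(n)$.*

*In the second case the distribution depends on a random key that is drawn once. Probabilities are over the key, the data and the algorithm.*

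Both distributions will have an almost block-constant kernel, so we first treat training in that situation.

**Lemma 7.** *For every $\kappa\in(0,1]$ there is a constant $\varepsilon_0>0$ with the following property. Consider eight training points and a test point whose label $y$ occurs among the training labels. Suppose that the estimated kernel value of each pair of these nine points is within $\varepsilon_0$ of $\kappa$ if their labels agree, and within $\varepsilon_0$ of $0$ otherwise. Then the QSVM outputs $y$.*

*Proof.* Suppose first that the values are exactly $\kappa$ and $0$. Let $M_y$ be the number of training points with label $y$. The objective in (2) is strictly concave, and its unconstrained maximizer is

$$
\alpha_i=\frac1{1+\lambda+\kappa(M_{y_i}-1)}>0 .
$$

It therefore solves (2). The decision function at the test point equals $y\kappa\sum_{i:y_i=y}\alpha_i$, which has sign $y$.

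Strict concavity, positivity of the unconstrained maximizer and this sign all persist under small perturbations of the kernel values. There are finitely many label patterns, so one $\varepsilon_0$ works for all of them. ∎

*Proof of Theorem 6.* For (a) it suffices to show that, with probability at least $0.999$, the exact kernel values of nine independent points follow the pattern of Lemma 7 up to $o(1)$. Indeed, by Hoeffding's inequality a constant number of shots makes all 36 estimates accurate to $\varepsilon_0/2$ with probability $0.999$. The test label is missing from the training set with probability $2^{-8}$, since labels will be uniform. The three failure probabilities sum to less than $0.01$.

*Ten repetitions.* Draw $y\in\{\pm1\}$, $a,b\in\mathbb Z_q$ and $j\in\{1,\dots,n\}$ uniformly. Apply Theorem 4 to $(g,g^a,g^b,g^{ab+y})$ and the two forms

$$
Q_c=a_1a_4-a_2a_3-c\,a_1^2,\qquad c=\pm1,
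$$

whose values are $Q_c(\mathbf a)=y-c$.

We build a five-layer circuit on $n$ workspaces of $\nu$ qubits each and one control qubit, whose computational basis states we label by $c=\pm1$. On workspace $j$ the layers are

$$
D_1,\qquad D_2,\qquad \sum_c|c\rangle\langle c|\otimes D_{Q_c},\qquad D_2^\dagger,\qquad D_1^\dagger .
$$

On the other workspaces they are trivial. One list of polynomial size covers all these circuits. Let $\mathbf x$ be the point given by Theorem 3.

With $U=HD_2HD_1$, the circuit prepares

$$
\frac1{\sqrt2}\sum_c|c\rangle|\chi_c\rangle,\qquad |\chi_c\rangle=U^\dagger D_{Q_c}U|+^\nu\rangle,
$$

on the control qubit and workspace $j$. It prepares $|+^\nu\rangle$ on every other workspace. Equation (4) with $Q'=0$ gives $\langle+^\nu|\chi_c\rangle=\mathbb 1[c=y]+o(1)$. Two points that use different workspaces therefore have overlap

$$
\frac12\sum_c\langle\chi'_c|+^\nu\rangle\langle+^\nu|\chi_c\rangle=\frac12\,\mathbb 1[y=y']+o(1).
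$$

Nine points use distinct workspaces with probability at least $1-36/n$. This proves (a) with $\kappa=1/4$.

For (b), Assumption 1 implies that $(g^a,g^b,g^{ab+y})$ is indistinguishable from a uniform triple for both values of $y$. Given such a triple, one can compute $\mathbf x$ and generate a labeled training set in polynomial time. A learner with non-negligible advantage would thus distinguish $y=1$ from $y=-1$, a contradiction.

*Six repetitions.* The key consists of uniform $\mathbf s\in\mathbb Z_q^n$ and $a,b_1,\dots,b_n\in\mathbb Z_q$. Put $c_i=ab_i+s_i$ and consider the $2n+2$ group elements

$$
g,\quad g^a,\quad g^{b_i},\quad g^{c_i}\qquad(i=1,\dots,n). \tag{5}
$$

They form an ElGamal public key together with encryptions of the $g^{s_i}$.

To draw a data point, choose $y$ uniformly, choose $\mathbf v$ and $\delta$ as in Assumption 2, and set $v_0=\mathbf v\cdot\mathbf s+\delta+y$. The expression

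$$
Q=v_0\cdot1^2-\sum_iv_i\,(1\cdot c_i-a\,b_i)
$$

is a quadratic form in the logarithms $(1,a,b_i,c_i)$ of (5). Its coefficients depend only on $(\mathbf v,v_0)$, and its value is $y+\delta$. Let $\mathbf x$ be the point that Theorem 3 assigns to $|\Phi_Q\rangle$.

All nine points have $\delta=0$ with probability at least $1-9\cdot10^{-4}$. In that case (4) gives the required pattern with $\kappa=1$, which proves (a).

For (b), note that $\mathbf x$ is computed in polynomial time from (5) and $(\mathbf v,v_0)$. By Assumption 1 and a hybrid argument over $i$, we may replace the $c_i$ by independent uniform values. After this replacement, (5) is independent of $\mathbf s$. By Assumption 2 we may then replace $\mathbf v\cdot\mathbf s+\delta$ by a uniform value in every training and test point. Each step changes the success probability negligibly. At the end, the test label is independent of everything the learner sees. ∎

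## 4 Conclusion

The ZZ feature map with a constant number of repetitions has a classically hard kernel and supports a superpolynomial learning speedup, under standard cryptographic assumptions. Each repetition consists of Hadamard gates and a single Ising evolution. With ancillas, it can also be run in depth $\mathcal O(\log N)$ by copying each qubit with a tree of CNOT gates, applying all phases in parallel and undoing the copies. The unbounded degree of our graphs cannot be avoided, by [6].

The result is asymptotic. The data are artificial, the polynomials are far too large for present devices, and we account for shot noise but not for gate noise.

The main open question is the smallest number of repetitions that gives a hard kernel. Under DDH it lies between two and six. A two-layer version of Theorem 4 would lower the upper bound to the four repetitions used in [1].

## A Rigorous analysis of the simulation

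In this appendix, vectors and matrices are over $\mathbb F_2$, and a vertex is identified with its indicator vector. We may assume that $\mathcal S$ contains the unit vectors. Let $m\ge4$ be an even integer, to be fixed at the end.

### A.1 The graph

Each vertex is either *full*, with $x^\circ_v=1$, or *half*, with $x^\circ_v=\frac12$.

*The core.* For each $\sigma\in\mathcal S$ and each odd $j\le L$, take a full vertex $f_{j,\sigma}$. For each $\sigma$ and each even $j\le L$, take two half vertices $h_{j,\sigma},h'_{j,\sigma}$, called twins. These one or two vertices are the *targets* of $(j,\sigma)$. Join $f_{j,\sigma}$ to both twins of $(j',\sigma')$ whenever $\sigma\cdot\sigma'=1$. If a pair of twins now has even degree, add a full vertex adjacent to just these two.

*The clocks.* A clock of period $2$ is a single full vertex, called its *port*. A clock of even period $\tau\ge4$ consists of:

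- a cycle of length $\tau$ whose vertices are alternately full and half, one full vertex being the port;
- a full hub, adjacent to the $\tau/2$ half vertices of the cycle;
- if $\tau/2$ is odd, one further half vertex adjacent only to the hub.

For each $(j,\sigma)$, add $m$ clocks of period $2j$ and join each of their ports to the targets of $(j,\sigma)$. This completes $G$.

No edge joins two half vertices. Let $A$ be the adjacency matrix of the edges that join a full vertex to a half vertex. Counting only these edges, every full vertex has even degree and every half vertex has odd degree.

The data point $\mathbf x$ equals $\mathbf x^\circ$, except that the ports belonging to $(j,\sigma)$ have the feature $1-\eta_{j,\sigma}$, with $0\le\eta_{j,\sigma}<4/m$. No two ports are adjacent, so

$$
D_G(\mathbf x)=e^{iW}D_G(\mathbf x^\circ),\qquad W=\frac\pi2\sum_{\text{ports }c}\eta_cZ_c\Big(1+\sum_{v\sim c}x^\circ_vZ_v\Big), \tag{6}
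$$

where $\eta_c=1-x_c$.

### A.2 The dynamics at the base point

Up to global phases,

$$
R_z(\pi)=Z,\quad R_z(\tfrac\pi2)=\sqrt Z,\quad ZZ(\pi)=Z\otimes Z,\quad ZZ(\tfrac\pi2)=\mathrm{CZ}\,(\sqrt Z\otimes\sqrt Z),
$$

where $\sqrt Z=\mathrm{diag}(1,i)$. By the degree conditions, each qubit receives an even number of gates $\sqrt Z$. Hence $D_G(\mathbf x^\circ)$ consists of CZ gates on the edges of $A$ and some Pauli $Z$ gates.

Put $T_t=(D_G(\mathbf x^\circ)H)^tH$ and write $O(t)=T_t^\dagger OT_t$ for any operator $O$. By (6),

$$
|\psi(\mathbf x)\rangle=T_r\,e^{iW(r)}\cdots e^{iW(1)}|+^N\rangle. \tag{7}
$$

We have $Z_v(0)=X_v$, $Z_v(1)=Z_v$ and $Z_v(t+1)=X_v(t)=\pm Z_v(t-1)Z^{Av}(t)$. Define polynomials over $\mathbb F_2$ by $F_0=0$, $F_1=1$ and $F_{t+1}(\mu)=\mu F_t(\mu)+F_{t-1}(\mu)$. By induction, for $t\ge1$,

$$
Z^u(t)\ \propto\ X^{F_{t-1}(A)u}\,Z^{F_t(A)u}. \tag{8}
$$

The phase in (8) is computable in polynomial time, because $T_t$ is a Clifford circuit.

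The polynomial $F_t$ contains only even powers if $t$ is odd and only odd powers if $t$ is even. Moreover,

$$
F_t(0)=t\bmod2,\qquad F_{2s}=F_s\,(F_{s+1}+F_{s-1})=\mu F_s^2. \tag{9}
$$

Define $\Pi:\mathbb F_2^N\to\mathbb F_2^\nu$ by sending both twins of $(j,\sigma)$ to $\sigma$ and every other vertex to $0$. It is surjective, since $L\ge2$. Twins have the same neighbors, so

$$
\Pi A=0,\qquad A(h_{j,\sigma}+h'_{j,\sigma})=0,\qquad Af_{j,\sigma}=\Pi^\top\sigma. \tag{10}
$$

For every full core vertex $f$, the vector $Af$ is a sum of pairs of twins. Hence $A^2f=0$.

Let $V$ be the isometry that sends a basis state $|v\rangle$ to the uniform superposition over $\Pi^{-1}(v)$. Then $V|+^\nu\rangle=|+^N\rangle$, and

$$
X^uV=VX^{\Pi u},\qquad Z^{\Pi^\top\sigma}V=VZ^\sigma,\qquad V^\dagger X^uZ^wV=0\ \text{ if }w\notin\operatorname{im}\Pi^\top. \tag{11}
$$

### A.3 The clocks

**Lemma 8.** *Let $A_0$ be the adjacency matrix of an isolated clock of period $\tau$ with port $c$.*

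*(a) $F_t(A_0)c=0$ if and only if $\tau\mid t$.*

*(b) If $4\mid\tau$ and $\tau\mid t$, then $F_{t/2}(A_0)^2c=0$.*

*Proof.* For $\tau=2$ we have $A_0=0$, and (a) follows from (9).

For $\tau\ge4$, write the cycle as $(c_i)_{i\in\mathbb Z_\tau}$ with $c_0=c$. Induction on $t$ gives

$$
F_t(A_0)c=c_{-(t-1)}+c_{-(t-3)}+\dots+c_{t-1}.
$$

The hub never appears, because this sum always has an even number of half vertices as terms. Its $t$ terms run consecutively around the $\tau/2$ cycle vertices of one kind. Each of these is hit an even number of times exactly when $\tau\mid t$. This proves (a).

In case (b), $t/2$ is even and is a multiple of $\tau/2$. So $F_{t/2}(A_0)c$ is either zero or the sum of all half vertices of the cycle. Since $\tau/2$ is even, $A_0$ annihilates this sum. As $\mu$ divides $F_{t/2}$, the claim follows. ∎

We also need to compare $A$ with $A_0$. Let $u$ be a vector on a clock, and let $u_1,u_2$ be its copies on two clocks belonging to the same $(j,\sigma)$. The contributions to the targets cancel in $A(u_1+u_2)$. By iteration, for every polynomial $F$,

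$$
F(A)(u_1+u_2)=(F(A_0)u)_1+(F(A_0)u)_2. \tag{12}
$$

**Lemma 9.** *Fix $(j,\sigma)$ and let $t$ be a multiple of $2j$.*

*(a) If $u$ is supported on one of its clocks and $F_t(A_0)u=0$, then $Z^u(t)V=\pm V$.*

*(b) If $j$ is odd and $f=f_{j,\sigma}$, then $Z_f(t)V=\pm VZ^\sigma$ for odd $t/2$, and $Z_f(t)V=\pm V$ for even $t/2$.*

*(c) If $j$ is even and $h$ is either twin, then $Z_h(t)V=\pm VX^\sigma$.*

*Proof.* Since $t$ is even, (9) and (10) give $\Pi F_{t-1}(A)=\Pi$. By (8) and (11), it remains to evaluate $F_t(A)$ on $u$, $f$ and $h$. The resulting phases are signs, because the Pauli operators on both sides square to the identity.

(a) For odd $j$, no edge of $A$ leaves the clock, so $F_t(A)u=F_t(A_0)u=0$. For even $j$, every $w$ supported on the clock satisfies $Aw=A_0w+(c\cdot w)(h+h')$. With (9) and (10), this gives

$$
F_t(A)u=F_t(A_0)u+\big(c\cdot F_{t/2}(A_0)^2u\big)(h+h').
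$$

The last coefficient vanishes by Lemma 8(b) and the symmetry of $A_0$.

(b) Since $A^2f=0$, equation (9) gives $F_t(A)f=(t/2)Af=(t/2)\Pi^\top\sigma$.

(c) We have $F_t(A)h=F_{t/2}(A)^2Ah$, and $Ah$ is a sum of full core vertices and $m$ ports. The core vertices are annihilated because $\mu^2$ divides $F_{t/2}^2$. The ports can be grouped in pairs, and each pair is annihilated by (12) and Lemma 8(b). So $F_t(A)h=0$. ∎

### A.4 Justification of Theorem 3

For each $(j,\sigma)$, the corresponding terms of $W$ form at most five *families*

$$
\frac\pi2\,\eta_{j,\sigma}\,w\sum_{i=1}^mZ^{u_i+u_*}.
$$

Here $w\in\{\frac12,1\}$, and $u_i$ is the copy of a fixed vector $u$ on the $i$-th clock. Either $u=c$ and $u_*$ is zero or a target, or $u=c+c_{\pm1}$ and $u_*=0$. Call a family *quiet* at time $t$ if $F_t(A_0)u\ne0$, and *active* otherwise.

*Quiet families are small.* For $i\ne i'$, equation (12) shows that $F_t(A)(u_i+u_{i'})$ is nonzero and supported on clocks. It therefore lies outside $\operatorname{im}\Pi^\top$. By (8) and (11), the $m$ vectors $Z^{u_i+u_*}(t)V|\phi\rangle$ are orthonormal for every unit vector $|\phi\rangle$. At time $t$, the family thus maps $V|\phi\rangle$ to a vector of norm at most

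$$
\frac\pi2\cdot\frac4m\cdot\sqrt m=\frac{2\pi}{\sqrt m}.
$$

*Active families give the desired rotations.* If $2j\nmid t$, all families of $(j,\sigma)$ are quiet. Indeed, $F_t(A_0)c\ne0$ by Lemma 8(a). It cannot be cancelled by $F_t(A_0)c_{\pm1}$, which is supported on the other side of the bipartite clock.

If $2j\mid t$, the families containing a target are active, and Lemma 9 applies to every active family. The signs agree between the $m$ clocks and between the two twins. This holds because permuting the clocks or exchanging the twins commutes with $T_t$ and leaves $V$ unchanged.

Let $W_{\mathrm a}(t)$ be the active part of $W(t)$. We have shown that it vanishes for odd $t$, and that

$$
W_{\mathrm a}(2s)\,V=V\Big(\gamma_s+\sum_{\sigma\in\mathcal S}\ \sum_{\substack{j\mid s\\ j\equiv s\ (\mathrm{mod}\ 2)}}\pm\frac{\pi m}2\,\eta_{j,\sigma}\,P_s^\sigma\Big).
$$

Here $\gamma_s$ is a real scalar, $P_s=Z$ for odd $s$, and $P_s=X$ for even $s$. The signs are computable and do not depend on $\eta$.

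The quantity $\pi m\eta_{s,\sigma}/2$ ranges over $[0,2\pi)$. We can therefore choose $\eta_{s,\sigma}$ successively for $s=1,\dots,L$ so that the coefficient of $P_s^\sigma$ equals $\theta_{s,\sigma}$ modulo $2\pi$. Then

$$
e^{iW_{\mathrm a}(2s)}V=e^{i\gamma_s}\,VH^{s-1}D_sH^{s-1}.
$$

If we replace every $W(t)$ in (7) by $W_{\mathrm a}(t)$, we obtain $e^{i\gamma}\mathcal V|\Phi_\theta\rangle$ with $\mathcal V=T_rVH^{L-1}$.

*The error.* The active and quiet parts of $W(t)$ commute, since both are diagonal operators conjugated by $T_t$. Hence

$$
\big\|\big(e^{iW(t)}-e^{iW_{\mathrm a}(t)}\big)V|\phi\rangle\big\|\le\big\|\big(W(t)-W_{\mathrm a}(t)\big)V|\phi\rangle\big\|\le\frac{10\pi L|\mathcal S|}{\sqrt m}.
$$

The ideal evolution stays in the range of $V$. By telescoping, the total error is at most $10\pi rL|\mathcal S|/\sqrt m$. An even $m=\mathcal O((rL|\mathcal S|/\varepsilon)^2)$ makes this at most $\varepsilon/2$, which leaves room to round $\mathbf x$ to finite precision. The graph has $\mathcal O(mL^2|\mathcal S|)$ vertices. ∎

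## B Rigorous analysis of the three-layer circuit

We write $\{t\}$ for the fractional part of $t$ and $|t|_{\mathbb T}$ for its distance to the nearest integer.

### B.1 Reading a phase from few qubits

The following lemma uses only logarithmically many qubits. A sparse layer can therefore apply a phase that depends arbitrarily on the estimate.

**Lemma 10.** *For every integer $R\ge2$ one can compute in time $\mathrm{poly}(R)$ a number $b=\mathcal O(\log R)$, integers $c_1,\dots,c_b\in[0,R)$, offsets $\beta_1,\dots,\beta_b\in\{0,\frac14\}$ and a map $\mathrm{dec}:\{\pm1\}^b\to[0,1)$ with the following property. For every real $\varphi$, measuring*

$$
\bigotimes_{k=1}^b\frac{|0\rangle+\mathrm e(c_k\varphi+\beta_k)|1\rangle}{\sqrt2} \tag{13}
$$

*in the $X$ basis gives an outcome $\xi$ with $|\mathrm{dec}(\xi)-\varphi|_{\mathbb T}\le1/R$, except with probability at most $R^{-2}$.*

*Proof.* Let $\Gamma$ be the set of multiples of $1/(100R)$ in $[0,1)$, and let $B=\lceil400\ln(200R^3)\rceil$. Call $\Delta$ *far* if $|\Delta|_{\mathbb T}\ge1/R$. For far $\Delta$ and uniform $c\in\{0,\dots,R-1\}$, summing the geometric series gives

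$$
\mathbb E\cos(2\pi c\Delta)\le\frac1{2R|\Delta|_{\mathbb T}}\le\frac12 .
$$

Choose $c_1,\dots,c_B$ one at a time, each minimizing

$$
\sum_{\text{far }\Delta\in\Gamma}\exp\Big(0.15\sum_k\cos(2\pi c_k\Delta)\Big),
$$

where $k$ runs over the multipliers chosen so far. By Hoeffding's lemma, each step multiplies this sum by at most $\exp(0.15/2+0.15^2/2)$. Hence $C(\Delta)=B^{-1}\sum_{k\le B}\cos(2\pi c_k\Delta)$ satisfies

$$
C(\Delta)\le0.575+\frac{\ln(100R)}{0.15B}\le0.65
$$

at all far grid points. Since $C$ is $2\pi R$-Lipschitz, $C(\Delta)\le0.7$ for every far $\Delta$.

Use each multiplier twice, once with each offset, so that $b=2B$. Let $\mathrm{dec}(\xi)$ be a point $\phi\in\Gamma$ that maximizes the score

$$
\frac1b\sum_k\xi_k\cos\big(2\pi(c_k\phi+\beta_k)\big).
$$

The outcomes $\xi_k$ are independent with means $\cos(2\pi(c_k\varphi+\beta_k))$, so the score has mean $C(\varphi-\phi)/2$. This is at least $0.49$ at the grid point closest to $\varphi$, and at most $0.35$ if $\varphi-\phi$ is far. By Hoeffding's inequality, all scores are within $0.05$ of their means except with probability $200Re^{-B/400}\le R^{-2}$. ∎

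### B.2 Justification of Theorem 4

**Parameters and registers.** Put $\ell=3n$, $I=d(\ell+1)$ and $R=(nI)^{10}$. Take $b,c_k,\beta_k$ and $\mathrm{dec}$ from Lemma 10 for this $R$. Next put

$$
J=nIbR+n,\qquad R'=2(J+nI)^2,
$$

and take $b',c'_k,\beta'_k$ from Lemma 10 for $R'$. Both $b$ and $b'$ are $\mathcal O(\log n)$. The circuit acts on:

- $I$ *exponent blocks* of $b$ qubits, indexed by $1\le i\le d$ and $0\le t\le\ell$, with bits $z_{it,k}$;
- $J$ *meters* of $b'$ qubits, with bits $w_{jk}$;
- $2n$ single qubits, whose bits $s_l$ define the integer $s=\sum_{l=0}^{2n-1}2^ls_l$.

Let $\mathcal S$ consist of all strings supported on at most two of these registers. It has polynomial size.

Define the integers

$$
E_{it}(z)=\sum_kc_kz_{it,k},\qquad h_{it}=g_i^{2^t}\bmod p,\qquad Y(z)=\prod_{i,t}h_{it}^{E_{it}(z)}.
$$

The product $Y(z)$ is not reduced modulo $p$, and it satisfies $Y(z)\le2^{nIbR}$.

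Let $m_1,\dots,m_J$ be the smallest primes that divide none of the $h_{it}$, and let $P$ be their product. They are among the first $J+nI$ primes, so $2m_j\le R'$. Also $P\ge2^J$, so $Y(z)/P\le2^{-n}$.

By exhaustive search, find a primitive root modulo each $m_j$ and the logarithm $\lambda_{it,j}$ of $h_{it}$ to that base. The residue $Y(z)\bmod m_j$ is determined by the value modulo $1$ of

$$
\varphi_j(z)=\frac1{m_j-1}\sum_{i,t}\lambda_{it,j}E_{it}(z).
$$

Since $\varphi_j(z)$ is a multiple of $1/(m_j-1)$, an estimate with error $1/R'$ determines this value exactly.

**The first layer.** The layer $D_1$ applies the phase

$$
\mathrm e\Big(\sum_{j,k}w_{jk}\big(c'_k\varphi_j(z)+\beta'_k\big)+\sum_{i,t,k}\beta_kz_{it,k}\Big), \tag{14}
$$

together with $\sqrt Z$ on every exponent qubit and every $s$ qubit. For fixed $z$, meter $j$ is then in the state (13) for the parameter $R'$ and the phase $\varphi_j(z)$. After the next Hadamard gates, all values of $s$ have amplitudes of equal modulus.

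**The second layer.** Choose integers $u_j$ with $\sum_ju_j/m_j\equiv1/P\pmod1$. The second layer sees each meter in the $X$ basis. Let $\hat Y_j$ be the residue modulo $m_j$ decoded from the bits of meter $j$ in that basis. The layer $D_2$ applies $\sqrt Z$ to every exponent qubit, together with the phase

$$
\mathrm e\Big(\sum_{l,j}s_l\,\Big\lfloor\frac{2^lP}p\Big\rfloor\,\frac{u_j\hat Y_j}{m_j}\Big). \tag{15}
$$

Each term involves one meter and one bit of $s$.

If all residues are decoded correctly, (15) equals $\mathrm e\big(\sum_ls_l\lfloor2^lP/p\rfloor\,Y(z)/P\big)$. This differs from $\mathrm e(sY(z)/p)$ by $\mathcal O(n2^{-n})$. For fixed $(z,s)$, the part of the meter state on which some decoding fails has squared norm at most $J/R'^2$.

Different values of $(z,s)$ give orthogonal components. Thus, up to an error $o(1)$ in norm, the phase (15) and the surrounding Hadamard gates on the meters multiply the component $(z,s)$ by $\mathrm e(sY(z)/p)$ and leave the meters unchanged.

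**The distribution before the third layer.** Let $|\Omega\rangle=HD_2HD_1H|0^\nu\rangle$. Consider measuring its exponent blocks and meters in the computational basis, with outcomes $\xi=(\xi_{it})$ and $w$. We write the outcomes $\xi_{it}$ as signs. Since $H\sqrt ZH\sqrt Z\propto\sqrt Z^{\,\dagger}H$, the gates $\sqrt Z$ turn the measurement of the exponent blocks into an $X$ measurement of the $z$ register.

Define

$$
\omega_{it}(w)=\sum_{j,k}w_{jk}\Big\{\frac{c'_k\lambda_{it,j}}{m_j-1}\Big\}-n_{it},
$$

where $n_{it}$ is the integer part of the mean of the sum over uniform $w$. The $E_{it}$ are integers, so the terms of (14) that couple $z$ and $w$ equal $\sum_{i,t}E_{it}(z)\,\omega_{it}(w)$ modulo $1$.

Up to the error above, $w$ is uniform. Given $w$, the $z$ register is a uniform mixture over $s$ of the states with amplitudes proportional to

$$
\mathrm e\Big(\frac{sY(z)}p+\sum_{i,t}E_{it}(z)\,\omega_{it}(w)+\sum_{i,t,k}\beta_kz_{it,k}\Big).
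$$

The residue $s\bmod p$ is within $2^{-n}$ of uniform in total variation. For uniform $s\in\mathbb Z_p$ and uniform $u\in\mathbb Z_q$,

$$
\mathbb E_s\,\mathrm e\Big(\frac{s\,(Y(z)-Y(z'))}p\Big)=\mathbb 1\big[Y(z)\equiv Y(z')\bmod p\big]=\mathbb E_u\,\mathrm e\Big(\frac uq\sum_{i,t}2^ta_i\big(E_{it}(z)-E_{it}(z')\big)\Big).
$$

The mixture over $s$ is therefore also a mixture over $u$ of product states. We conclude that $(\xi,w)$ is within $o(1)$ in total variation of the output of the following experiment:

1. Draw $u\in\mathbb Z_q$ and $w$ uniformly and independently.
2. For each $(i,t)$, obtain $\xi_{it}$ by measuring (13) in the $X$ basis with $\varphi=2^tua_i/q+\omega_{it}(w)$.

**The third layer.** Represent the coefficients $Q_{ij}$ in $\{0,\dots,q-1\}$ and define the real numbers

$$
v_{it}=\mathrm{dec}(\xi_{it})-\omega_{it}(w),\qquad \delta_{it}=2v_{it}-v_{i,t+1}\quad(t<\ell),
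$$

$$
\Psi_Q(\xi,w)=\sum_{i,j=1}^d\ \sum_{t,t'<\ell}\big\{q\,Q_{ij}\,2^{-t-t'-2}\big\}\,\delta_{it}\,\delta_{jt'}. \tag{16}
$$

Each $\delta_{it}$ is a sum of functions of single registers. So $\Psi_Q$ is a sum of polynomially many functions of two registers, and $D_Q=\mathrm e(\Psi_Q)$ is a valid layer. It is the identity for $Q=0$.

In the experiment above, call the outcome *good* if every $\mathrm{dec}(\xi_{it})$ is accurate to $1/R$ modulo $1$ and every $|\omega_{it}(w)|$ is at most $R^{2/3}+1$. The variance of $\omega_{it}$ is at most $Jb'/4$. By Lemma 10 and Chebyshev's inequality, the outcome fails to be good with probability at most

$$
\frac I{R^2}+\frac{IJb'}{4R^{4/3}}=\mathcal O\Big(\frac{nI^2\log^2n}{R^{1/3}}\Big)=o(1).
$$

Fix a good outcome. There are real numbers $V_{it}$ with

$$
V_{it}\equiv\frac{2^tua_i}q\pmod1,\qquad|V_{it}-v_{it}|\le\frac1R,\qquad|V_{it}|=\mathcal O(R^{2/3}).
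$$

The numbers $\Delta_{it}=2V_{it}-V_{i,t+1}$ are therefore integers of size $\mathcal O(R^{2/3})$, and $|\Delta_{it}-\delta_{it}|\le3/R$. They act as redundant binary digits, since by telescoping

$$
\sum_{t<\ell}2^{-t-1}\Delta_{it}=V_{i0}-2^{-\ell}V_{i\ell}. \tag{17}
$$

Replacing each $\delta$ by $\Delta$ in (16) changes $\Psi_Q$ by $\mathcal O(I^2R^{-1/3})=o(1)$, because all coefficients lie in $[0,1)$. Since the $\Delta_{it}$ are integers, we may then drop the fractional-part braces without changing the value modulo $1$. By (17),

$$
\Psi_Q\equiv q\sum_{i,j}Q_{ij}\big(V_{i0}-2^{-\ell}V_{i\ell}\big)\big(V_{j0}-2^{-\ell}V_{j\ell}\big)+o(1)\pmod1 .
$$

The terms containing $2^{-\ell}$ contribute $\mathcal O(d^2q^2R^{4/3}2^{-3n})=o(1)$. Finally, $qV_{i0}$ is an integer congruent to $ua_i$ modulo $q$. Hence, for all $Q$ simultaneously,

$$
\Psi_Q(\xi,w)\equiv\frac{u^2Q(\mathbf a)}q+o(1)\pmod1 .
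$$

**The overlap.** The operator $D_{Q'}^\dagger D_Q$ is diagonal, has entries of modulus one, and depends only on $(\xi,w)$. Therefore

$$
\langle\Phi_{Q'}|\Phi_Q\rangle=\langle\Omega|\,\mathrm e(\Psi_Q-\Psi_{Q'})\,|\Omega\rangle=\frac1q\sum_{u\in\mathbb Z_q}\mathrm e\Big(\frac{u^2\,(Q(\mathbf a)-Q'(\mathbf a))}q\Big)+o(1).
$$

The average equals $1$ if $Q(\mathbf a)=Q'(\mathbf a)$. Otherwise it is a normalized quadratic Gauss sum, of modulus $q^{-1/2}=o(1)$. None of the error bounds depends on $\mathbf a$, $Q$ or $Q'$. This proves (4). ∎
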